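\documentclass{article}

\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\df}[2]{d_{\Fc}(#1,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gam}{\Gamma_{\Fc,\Gc}}
\newcommand{\topt}{\tau_{\mathrm{opt}}}
\newcommand{\tapp}{\tau_{\mathrm{app}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{On the Privacy of GAN-generated Samples: A First-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Samples from a generative adversarial network (GAN) can carry a privacy guarantee even when no noise is added during training.
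Lin, Sekar and Fanti proved that releasing $n$ samples from a GAN trained on $m$ records is $(\epsilon,\delta)$-differentially private, with $\delta$ of order $n/m$ up to approximation, optimization and sampling errors.
Their proof is built on a high-probability generalization theorem.
We give a short, self-contained proof that uses only expectations.
It needs no concentration inequality, symmetrization, Rademacher complexity or covering argument.
The main step replaces each training point by a linear Gaussian function of the discriminator's parameters, and takes five lines.
The resulting $\delta$ is smaller than the original one and has no confidence parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

A generative adversarial network (GAN) fits a generator to a dataset by making its output hard for a family of discriminators to tell apart from the data \citep{goodfellow2014}.
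When the data are sensitive, their owner may keep the model secret and publish only synthetic samples.
One then wants to know how much those samples reveal about any single record.

\citet{lin2021} answered this question in terms of differential privacy.
Their main theorem says that $n$ samples from a GAN trained on $m$ records are $(\epsilon,\delta)$-differentially private with $\delta=\frac{O(n/m)}{\epsilon(1-e^{-\epsilon})}$, plus terms that account for imperfect training.
Most of the work lies in a generalization theorem that they import from \citet{zhang2018}.
They apply it to two neighboring datasets and take a union bound.
They then pass through Kullback--Leibler (KL) divergence to probabilistic differential privacy, and finally add the failure probability to $\delta$.

We prove their theorem from scratch, under the same assumptions and with a smaller $\delta$.
Two observations make the proof short.

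\begin{itemize}
\item \emph{Privacy needs only the mean of the sampling error.}
The inequality that defines differential privacy is linear in the two output distributions.
We can therefore prove it for two fixed generators and average over training.
No tail bound or exceptional event is involved.

\item \emph{That mean can be bounded directly.}
The sampling error is the maximum of a sum of independent, centered, Lipschitz functions of the discriminator's parameters.
We measure one summand relative to the point where the sum of the others is largest.
This shows at once that replacing the summand by a linear Gaussian function can only raise the expected maximum.
When all summands have been replaced, it remains to maximize a linear function over a cube.
\end{itemize}

Section~\ref{sec:background} reviews earlier work and says which steps come from it.
Section~\ref{sec:dp} states the theorem and deduces it from two lemmas, which are proved in Appendices~\ref{app:sampling} and~\ref{app:fixed}.
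Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Background and Related Work}\label{sec:background}

\paragraph{GANs}
We identify a generator with the distribution of its output on a sample space $X$.
Let $\Gc$ be the set of generators, and let $\Fc$ be the set of discriminators, which are measurable functions $X\to\Rb$.
Training looks for a generator that is close to the data in the integral probability metric \citep{muller1997}
\[
\df{\mu}{\nu}\triangleq\sup_{f\in\Fc}\,\{\Eb_\mu f-\Eb_\nu f\}.
\]
This quantity satisfies the triangle inequality, and it is symmetric when $\Fc=-\Fc$.

\paragraph{Differential privacy}
Two datasets in $X^m$ are \emph{neighbors} if they agree in all but at most one entry.
A mechanism $M$ is \emph{$(\epsilon,\delta)$-differentially private} if
\[
\Pb[M(D_0)\in S]-e^\epsilon\,\Pb[M(D_1)\in S]\le\delta
\]
for all neighbors $D_0,D_1$ and all measurable $S$ \citep{dwork2014}.
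\citet[Lemma 5]{lin2021} turn a bound $s$ on the symmetrized KL divergence into $\delta=s/(\epsilon(1-e^{-\epsilon}))$, by way of probabilistic differential privacy.
It is known that $\delta=s/\epsilon$ suffices for ordinary differential privacy; see, for example, \citet[Lemma 16]{mustafi2026}.
Our Lemma~\ref{lem:fixed} merges this conversion with the calculation behind Proposition 2.9 of \citet{zhang2018}, and we claim no novelty for it.
The triangle-inequality step in Section~\ref{sec:proof} also follows \citet{zhang2018} and \citet{lin2021}.

\paragraph{Generalization and contraction}
The only earlier proof of the theorem that we know is the original one.
The generalization bound it uses \citep[Theorem 3.1 and Corollary 3.3]{zhang2018} has three ingredients: a concentration inequality, symmetrization, and an estimate of the Rademacher complexity of a Lipschitz parametric class.
Such estimates are customarily obtained by chaining or by Slepian's inequality.
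A shorter route is the vector-contraction inequality of \citet{maurer2016}, which extends a method of \citet{meir2003}.
This is the closest precursor of our argument.
We take from it the idea of replacing summands one at a time, and the representation of a Euclidean norm as a Gaussian mean.
Even after Maurer's inequality is substituted into the original proof, three differences remain.

(1) That proof needs concentration, a union bound, and a final step that absorbs the failure event. Ours takes one expectation.

(2) Maurer's inequality concerns sums with random signs, so the empirical process must first be symmetrized with a second sample. We work on the empirical process itself.

(3) His replacement step uses two maximizers, one for each sign, and a symmetry argument to remove an absolute value. Ours uses one maximizer and the fact that the summand has mean zero.

Thus a single replacement argument takes the place of all three ingredients.
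The estimate it yields, Lemma~\ref{lem:sampling}, is not new: symmetrization and Maurer's inequality give it with the constant $2$ in place of $4$.
Our contribution is the direct proof, and the observation that this estimate is enough.

Related ideas occur in other settings.
Random linear perturbations are used to control non-convex Lipschitz losses in online learning \citep{agarwal2019,suggala2020}; the Gaussian analysis of \citet[Theorem 14.2]{hazan} is particularly close in spirit.
\citet{khribch2026} avoid symmetrization in a contraction inequality for centered scalar coefficients.

\section{Bounds on Differential Privacy}\label{sec:dp}

The setting is that of \citet{lin2021}.
Each $\nu\in\Gc$ has a positive density $\rho_\nu$ with respect to a common base measure, and the following assumptions hold.
\begin{enumerate}
\item[(A1)] For all $\nu_0,\nu_1\in\Gc$, the function $\log(\rho_{\nu_0}/\rho_{\nu_1})$ can be written as a finite sum $w_0+\sum_{i\ge1}w_if_i$ with $w_i\in\Rb$ and $f_i\in\Fc$.
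\item[(A2)] $\Fc=-\Fc$, and $\|f\|_\infty\le\Delta$ for every $f\in\Fc$.
\item[(A3)] $\Fc=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subseteq[-1,1]^p$ and $\|f_\theta-f_{\theta'}\|_\infty\le L\|\theta-\theta'\|_2$.
\end{enumerate}
Let $\|h\|_{\Fc,1}$ be the infimum of $\sum_{i\ge1}|w_i|$ over all representations of $h$ of the form in (A1), and put
\[
\Gam\triangleq\sup_{\nu_0,\nu_1\in\Gc}\bigl\|\log(\rho_{\nu_0}/\rho_{\nu_1})\bigr\|_{\Fc,1}.
\]
We take $\Gam$ to be finite, since the bounds below are otherwise vacuous.
The mechanism $M$ is Algorithm~\ref{alg:gan}.
Its training step may be randomized, and $\topt$ bounds the optimization error of that step.

\begin{algorithm}[ht]
\KwIn{A dataset $D\in X^m$ with empirical distribution $\mu_D$; positive integers $k$ and $n$.}
\KwOut{$n$ synthetic samples.}
Draw $k$ independent points from $\mu_D$, and let $\hat\mu$ be their empirical distribution\;
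Train a generator $g\in\Gc$ with $\df{\hat\mu}{g}\le\inf_{\nu\in\Gc}\df{\hat\mu}{\nu}+\topt$\;
Release $n$ independent samples from $g$\;
\caption{The sampling mechanism $M$ of \citet{lin2021}.}
\label{alg:gan}
\end{algorithm}

Let $\tapp$ bound the approximation error at the distribution from which the $k$ training points are drawn:
\begin{equation}\label{eq:app}
\inf_{\nu\in\Gc}\df{\mu_D}{\nu}\le\tapp\qquad\text{for every input dataset }D.
\end{equation}
This is how the approximation error enters the proof of \citet[Appendix B]{lin2021}, which applies the generalization bound to the empirical distributions of the two neighboring datasets.

\begin{theorem}[Achievability]\label{thm:main}
Under (A1)--(A3), for every $\epsilon>0$, the mechanism $M$ is $(\epsilon,\delta)$-differentially private with
\begin{equation}\label{eq:main}
\delta=\frac{n\,\Gam}{\epsilon}\left(\frac{2\Delta}{m}+2\tapp+2\topt+\frac{16pL}{\sqrt k}\right).
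\end{equation}
\end{theorem}

The original statement is expressed through the quantities
\[
\tau_{k,\xi}\triangleq2\left(\tapp+\topt+\frac{C_\xi}{\sqrt k}\right),
\qquad
C_\xi\triangleq16\sqrt{2\pi}\,pL+2\Delta\sqrt{2\log(1/\xi)},
\]
which are defined for $0<\xi\le1$.
Since $C_\xi\ge8pL$ and $1-e^{-\epsilon}<1$, it follows immediately from Theorem~\ref{thm:main}.

\begin{corollary}[Theorem 1 of \citealp{lin2021}]\label{cor:lsf}
Under (A1)--(A3), the mechanism $M$ is $(\epsilon,\delta)$-differentially private whenever $\epsilon>0$, $0<\xi\le1$ and
\begin{equation}\label{eq:lsf}
\delta>\frac{n\,\Gam}{\epsilon(1-e^{-\epsilon})}\left(\frac{2\Delta}{m}+\tau_{k,\xi}\right)+2\xi.
\end{equation}
\end{corollary}

\citet{lin2021} use one letter both for the distribution in the approximation error and for the population from which $D$ is sampled.
The next proposition shows that the population cannot be substituted in \eqref{eq:app}, so nothing is lost by our reading.
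It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[The population error does not suffice]\label{prop:population}
Corollary~\ref{cor:lsf} becomes false if $\tapp$ is replaced by $\inf_{\nu\in\Gc}\df{\mu}{\nu}$, where $\mu$ is the population distribution.
It fails even for datasets that have positive probability under $\mu^m$.
\end{proposition}

\paragraph{Discussion}
Compared with \eqref{eq:lsf}, the bound \eqref{eq:main} has no terms in $\xi$, and its coefficient of $pL/\sqrt k$ is smaller by a factor of $2\sqrt{2\pi}$.
It also grows like $1/\epsilon$ rather than $1/\epsilon^2$ as $\epsilon\to0$.
The leading rate $n/m$ is the same.
The proof uses \eqref{eq:app} only for the two datasets being compared, so $\tapp$ may be chosen separately for each pair of neighbors.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first bound the expected distance between the generators trained on two neighboring datasets, and then convert distance into privacy.
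The first step rests on the following estimate.

\begin{lemma}[Mean sampling error]\label{lem:sampling}
Assume (A2) and (A3), and let $\hat\mu$ be the empirical distribution of $k$ independent draws from any distribution $\mu$ on $X$. Then
\[
\Eb\,\df{\hat\mu}{\mu}\le\frac{4pL}{\sqrt k}.
\]
\end{lemma}
(See Appendix~\ref{app:sampling}.)
Run $M$ on neighbors $D_0$ and $D_1$.
For $i=0,1$, write $\mu_i=\mu_{D_i}$, let $\hat\mu_i$ and $g_i$ be the results of lines 1 and 2, and put $r_i=\df{\hat\mu_i}{\mu_i}$.
For every $\nu\in\Gc$, the triangle inequality and line 2 give
\[
\df{\mu_i}{g_i}\le r_i+\df{\hat\mu_i}{\nu}+\topt\le2r_i+\df{\mu_i}{\nu}+\topt.
\]
Hence $\df{\mu_i}{g_i}\le2r_i+\tapp+\topt$.
Changing one of $m$ entries moves the average of any $f\in\Fc$ by at most $2\Delta/m$, so $\df{\mu_0}{\mu_1}\le2\Delta/m$.
Adding the three distances and applying Lemma~\ref{lem:sampling} to $r_0$ and $r_1$, we get
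\begin{equation}\label{eq:distance}
\Eb\,\df{g_0}{g_1}\le\frac{2\Delta}{m}+2\tapp+2\topt+\frac{16pL}{\sqrt k}.
\end{equation}

The second step concerns two fixed generators.

\begin{lemma}[From distance to privacy]\label{lem:fixed}
Assume (A1) and (A2). For all $\nu_0,\nu_1\in\Gc$, all $\epsilon>0$ and all measurable $S\subseteq X^n$,
\[
\nu_0^n(S)-e^\epsilon\nu_1^n(S)\le\frac{n\,\Gam}{\epsilon}\,\df{\nu_0}{\nu_1}.
\]
\end{lemma}
(See Appendix~\ref{app:fixed}.)
Given $g_i$, the output $M(D_i)$ has law $g_i^n$. Therefore
\[
\Pb[M(D_0)\in S]-e^\epsilon\,\Pb[M(D_1)\in S]
=\Eb\bigl[g_0^n(S)-e^\epsilon g_1^n(S)\bigr]
\le\frac{n\,\Gam}{\epsilon}\,\Eb\,\df{g_0}{g_1},
\]
and \eqref{eq:distance} gives the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:population}}

Let $X=\{-1,1\}$ and $f_\theta(x)=\theta x$ for $\theta\in[-1,1]$.
Then $p=L=\Delta=1$, and $d_\Fc$ is the distance between means.
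Let $\Gc=\{\nu_+,\nu_-\}$, where $\nu_+(\{1\})=3/4$ and $\nu_-(\{1\})=1/4$.
Their log density ratio is $x\log3$, so (A1)--(A3) hold with $\Gam=\log3$.
Take $\mu=\nu_+$, which makes the population approximation error zero, and train exactly, so that $\topt=0$.
Training returns $\nu_+$ when the mean of $\hat\mu$ is positive and $\nu_-$ when it is negative.

Let $m=101$, and let $D_0$ and $D_1$ be neighbors with $51$ and $50$ entries equal to $1$, respectively.
Both have positive probability under $\mu^m$.
As $k\to\infty$, the law of large numbers shows that $g_0=\nu_+$ and $g_1=\nu_-$ with probability tending to one.
For $n=1$ and $\epsilon=\log2$, it follows that
\[
\Pb[M(D_0)=1]-e^\epsilon\,\Pb[M(D_1)=1]\longrightarrow\tfrac34-2\cdot\tfrac14=\tfrac14.
\]
With $\xi=0.01$ and $\tapp$ replaced by zero, the right side of \eqref{eq:lsf} tends to $\frac{4}{101}\log_23+0.02<0.1$.
For large $k$, the modified statement would thus assert $(\log2,\,0.1)$-differential privacy, which fails. \qed

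\section{Discussion}\label{sec:discussion}

The privacy guarantee of \citet{lin2021} follows from the triangle inequality and two elementary comparisons.
One compares a centered Lipschitz function with a linear Gaussian function, and the other compares two densities pointwise.
The high-probability generalization theory in the original proof is not needed, because differential privacy already averages over the randomness of training.

\paragraph{Limitations and future work}\mbox{}

(1) The guarantee remains weak. As \citet{lin2021} point out, publishing $n$ randomly chosen records also gives $\delta$ of order $n/m$.

(2) The bound is informative only if the generators approximate the relevant empirical distributions well.
By Proposition~\ref{prop:population}, a bound of the same form in terms of the population would need further assumptions.
It would be useful to identify natural ones.

(3) We have treated the achievability theorem only.
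The converse and the membership inference bounds of \citet{lin2021} are separate, high-probability statements, and we do not reprove them.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

Let $x_1,\dots,x_k$ be the draws, and put $Y_j(\theta)=f_\theta(x_j)-\Eb_\mu f_\theta$.
These random functions are independent, have mean zero, and are $2L$-Lipschitz.
They extend to the closure of $\Theta$ with the same properties, so we may assume that $\Theta$ is compact.
Let $z_1,\dots,z_k\sim N(0,8\pi L^2I_p)$ be independent of each other and of the draws.
Write $t_+=\max\{t,0\}$.
The positive part of an $N(0,s^2)$ variable has mean $s/\sqrt{2\pi}$, so
\begin{equation}\label{eq:gauss}
\Eb\,\ip{z_j}{v}_+=2L\|v\|_2\qquad\text{for all }v\in\Rb^p.
\end{equation}

Let $A:\Theta\to\Rb$ be any fixed continuous function, and let $\theta^*$ maximize it. Then
\begin{align*}
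\Eb\max_\theta\bigl[A(\theta)+Y_j(\theta)\bigr]
&=\Eb\max_\theta\bigl[A(\theta)+Y_j(\theta)-Y_j(\theta^*)\bigr]
&&\text{($\Eb Y_j(\theta^*)=0$)}\\
&\le\max_\theta\bigl[A(\theta)+2L\|\theta-\theta^*\|_2\bigr]
&&\text{($Y_j$ is $2L$-Lipschitz)}\\
&=\max_\theta\Eb\bigl[A(\theta)+\ip{z_j}{\theta-\theta^*}_+\bigr]
&&\text{(by \eqref{eq:gauss})}\\
&\le\Eb\max_\theta\bigl[A(\theta)+\ip{z_j}{\theta-\theta^*}\bigr]
&&\text{($\theta^*$ maximizes $A$)}\\
&=\Eb\max_\theta\bigl[A(\theta)+\ip{z_j}{\theta}\bigr]
&&\text{($\Eb z_j=0$).}
\end{align*}
For the fourth line, note that $A(\theta)+\ip{z_j}{\theta-\theta^*}_+$ is at most the larger of $A(\theta)+\ip{z_j}{\theta-\theta^*}$ and $A(\theta^*)$.
These are the values at $\theta$ and at $\theta^*$ of the function maximized in that line.

For $j=1,\dots,k$ in turn, condition on all variables except $x_j$ and $z_j$, and apply this inequality with $A(\theta)=\sum_{i<j}\ip{z_i}{\theta}+\sum_{i>j}Y_i(\theta)$.
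This replaces each $Y_j(\theta)$ by $\ip{z_j}{\theta}$.
Since $\Theta\subseteq[-1,1]^p$,
\[
k\,\Eb\,\df{\hat\mu}{\mu}
=\Eb\max_\theta\sum_jY_j(\theta)
\le\Eb\max_\theta\Bigl\langle\sum_jz_j,\theta\Bigr\rangle
\le\Eb\Bigl\|\sum_jz_j\Bigr\|_1
=4pL\sqrt k.
\]
The last equality holds because $\sum_jz_j$ has the law of $\sqrt k\,z_1$, and each coordinate of $z_1$ has mean absolute value $4L$ by \eqref{eq:gauss}. \qed

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

Let $P$ and $Q$ be the densities of $\nu_0^n$ and $\nu_1^n$. At every point,
\[
\epsilon\,(P-e^\epsilon Q)_+\le(P-Q)\log(P/Q).
\]
Indeed, the right side is never negative, and where $P>e^\epsilon Q$ we have both $\log(P/Q)>\epsilon$ and $P-Q\ge P-e^\epsilon Q$.
Now $\log(P/Q)(y)=\sum_{j=1}^n\ell(y_j)$, where $\ell=\log(\rho_{\nu_0}/\rho_{\nu_1})$ is bounded by (A1) and (A2).
Integrating, we obtain, for any representation $\ell=w_0+\sum_{i\ge1}w_if_i$ as in (A1),
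\[
\epsilon\bigl(\nu_0^n(S)-e^\epsilon\nu_1^n(S)\bigr)
\le\int(P-Q)\log(P/Q)
=n\,(\Eb_{\nu_0}\ell-\Eb_{\nu_1}\ell)
\le n\sum_{i\ge1}|w_i|\,\df{\nu_0}{\nu_1}.
\]
The infimum of $\sum_{i\ge1}|w_i|$ over these representations is at most $\Gam$. \qed

\end{document}
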